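\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sS}{\mathsf{S}}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\orb}{orb}
\DeclareMathOperator{\im}{Im}
\newenvironment{prooflem}{\par\noindent\textit{Proof.}\space}{\hfill$\blacksquare$\par\medskip}
\begin{document}
\title{The wrapped Gaussian kernel on compact symmetric spaces and the distance from the Gaussian kernel to positive definiteness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The wrapped Gaussian kernel}
\institute{}
\maketitle

\begin{abstract}
The geodesic Gaussian kernel fails to be positive definite on spheres, Grassmannians and all other compact symmetric spaces, whatever its parameter $\lambda$. This kernel only takes account of the shortest geodesic between two points. We show that adding the contributions of the other geodesics repairs it: the sum, an explicit theta function, is positive definite on every compact symmetric space for every $\lambda$. It differs from the Gaussian kernel by $O(e^{-\lambda\inj^2})$, where $\inj$ is the injectivity radius, and no positive definite kernels achieve a better exponent. On an arbitrary complete Riemannian manifold we determine the best exponent up to absolute constants, in terms of the injectivity radius and the radius of the Grauert tube. In particular, the Gaussian kernel of a closed manifold is exponentially close to being positive definite if and only if the metric is real analytic.
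\end{abstract}

\section{Introduction}
Directions, rotations, subspaces and covariance matrices are common types of data, and each is naturally a point of a Riemannian manifold. To run a kernel method or define a Gaussian process on such data one needs a positive definite (PD) kernel. Ideally it should reflect the geodesic distance and be easy to evaluate.

The first candidate is the Gaussian kernel $\exp(-\lambda d^2)$. Building on \cite{schoenberg}, the papers \cite{flh} and \cite{jayasumana} show that it is PD for all $\lambda$ only if the manifold is Euclidean. \cite{circle} shows that on the circle, and hence on spheres, projective spaces and Grassmannians, it is PD for no $\lambda$. This was extended to closed manifolds that are not simply connected in \cite{li}, and to all compact symmetric spaces in \cite{invariant}. Yet its Gram matrices are often observed to be PD \cite{fh}, and the negative eigenvalue found in \cite{circle} carries the small factor $e^{-\pi^2\lambda}$. That paper draws attention to the extent of the failure, and to the simplicity that is lost in passing to the heat kernel \cite{matern}, which in general has to be approximated through its spectral expansion \cite{azangulov}. Two questions arise. How far is the Gaussian kernel from the nearest PD kernel? Can it be corrected without losing its simple form?

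We first recall some properties of PD kernels, and bound the distance in question from below. We then prove our main result, Theorem~\ref{wrapthm}: on every compact symmetric space, the sum of $\exp(-\lambda\,\mathrm{length}^2)$ over all geodesics between two points is PD for every $\lambda$. This correction matches the exponent of the lower bound. Lastly, Theorem~\ref{genthm} determines the exponent on all complete manifolds, up to constants that do not depend on the manifold or on its dimension.

Two special cases of Theorem~\ref{wrapthm} can be assembled from the literature. In rank one it follows from the absolute monotonicity of Jacobi's theta function \cite[Proposition 10]{hardin} and from \cite[Theorem 3]{luma}. For compact Lie groups it follows from a classical character computation, for which see \cite{kostant} and the wrapping map of \cite{dooley}. On general symmetric spaces the wrapping map does not respect convolution, and the usual weighted sum over geodesics is not the heat kernel \cite{maher}, so positivity needs a different explanation. To our knowledge the general case and Theorem~\ref{genthm} are new.

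\section{Kernels}
\begin{definition}
A map $k:X\times X\to\C$ is a PD kernel if all the Gram matrices $\big(k(x_i,x_j)\big)_{i,j}$ are Hermitian and positive semi-definite.
\end{definition}
PD kernels are stable under non-negative combinations, products, complex conjugation, pointwise limits and pullbacks. A real PD kernel can be written as $\langle\Phi(x),\Phi(y)\rangle$ for a feature map $\Phi$ into a real Hilbert space. See \cite[Chapter 3]{berg} for these facts. We need one more operation.
\begin{proposition}\label{period}
Let a countable amenable group $\Pi$ act on $X$, and let $k$ be a $\Pi$-invariant PD kernel. If $\sum_{g\in\Pi}k(x,gy)$ converges absolutely for all $x,y$, then it is a PD kernel.
\end{proposition}
\begin{proof}
For finite non-empty $F\subset\Pi$, the kernel
$$\frac1{|F|}\sum_{g,h\in F}k(gx,hy)=\sum_{g\in\Pi}\frac{|F\cap Fg^{-1}|}{|F|}\,k(x,gy)$$
is PD. Let $F$ run through a F{\o}lner sequence and use dominated convergence.\qed
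\end{proof}

\section{The Gaussian kernel}
Throughout, $M$ is a smooth, connected, complete Riemannian manifold of dimension $n\geq1$, with distance $d$ and injectivity radius $\inj(M)\in[0,\infty]$. For $\lambda>0$ put $k_\lambda:=\exp(-\lambda d^2)$ and
$$\delta(\lambda):=\inf_{P\text{ PD}}\ \sup_{x,y\in M}|k_\lambda(x,y)-P(x,y)|.$$
By Tychonoff's theorem the infimum is attained, and we may take the minimiser to be real. We write $\Phi_\lambda$ for its feature map. The set $\Lambda_+(M)$ studied in \cite{circle} is the zero set of $\delta$. We measure the decay of $\delta$ by
$$\rho(M):=\Big(\liminf_{\lambda\to\infty}-\frac1\lambda\log\delta(\lambda)\Big)^{1/2}\in[0,\infty],$$
which scales like a length.

\begin{proposition}\label{lower}
$\displaystyle\limsup_{\lambda\to\infty}-\frac1\lambda\log\delta(\lambda)\leq\inj(M)^2$.
\end{proposition}
\begin{proof}
The points joined to $x$ by more than one minimising geodesic are dense in the cut locus of $x$ \cite{wolter}. So it suffices to prove the bound $L^2$ when $L=d(x,y)$ for such a point $y$. Fix a unit speed minimising geodesic $\gamma$ from $x$ to $y$, extended to $\R$. For $c$ in the compact set of all unit speed minimising geodesics from $x$ to $y$, put
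$$\alpha_c:=1-\langle c'(0),\gamma'(0)\rangle,\qquad\beta_c:=1-\langle c'(L),\gamma'(L)\rangle.$$
Both numbers vanish if $c=\gamma$, and both are positive otherwise. By the first variation formula, as $h\downarrow0$,
$$d\big(\gamma(hs),\gamma(L+ht)\big)=L+h\big(t-s+\psi(s,t)\big)+o(h),\quad\psi(s,t):=\min_c(s\alpha_c-t\beta_c).$$
We have $\psi(s,t)=0$ for $s\geq0\geq t$. On $(0,\infty)$ the function $\psi(\cdot,1)$ is bounded and strictly larger than its limit $-\max\beta_c$ at $0$, so it is not a polynomial.

Fix $\epsilon>0$ and an integer $m\geq2$ with $2m\epsilon>L^2+\epsilon$. There is a finitely supported signed measure $\mu$ on $(0,\infty)$ that annihilates the polynomials of degree less than $m$ but not $\psi(\cdot,1)$. Let $\nu$ be the $m$-th finite difference on $\{1,0,\dots,1-m\}$. Then $\iint\psi\,d\mu\,d\nu\neq0$. Put $h=e^{-\epsilon\lambda}$ and
$$u:=\int\Phi_\lambda(\gamma(hs))\,d\mu(s),\qquad v:=\int\Phi_\lambda(\gamma(L+ht))\,d\nu(t).$$
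Short pieces of $\gamma$ are minimising, so expanding $e^{-\lambda h^2(s-s')^2}$ gives
$$\|u\|^2+\|v\|^2=O\big((\lambda h^2)^m+\delta(\lambda)\big).$$
On the other hand,
$$\langle u,v\rangle=-2\lambda Lhe^{-\lambda L^2}\Big(\iint\psi\,d\mu\,d\nu+o(1)\Big)+O(\delta(\lambda)).$$
By the Cauchy--Schwarz inequality and the choice of $m$, we get $\delta(\lambda)\geq e^{-\lambda(L^2+\epsilon)}$ for large $\lambda$.\qed
\end{proof}

The obstruction in this proof is a second geodesic that $k_\lambda$ ignores. This suggests counting all of them.
\begin{definition}
If $y$ is not conjugate to $x$ along any geodesic, the wrapped Gaussian kernel is
$$\Theta_\lambda(x,y):=\sum_{v\in T_xM,\ \exp_xv=y}e^{-\lambda|v|^2}.$$
\end{definition}
Such pairs $(x,y)$ are dense by Sard's theorem.

\section{The wrapped Gaussian kernel on compact symmetric spaces}
\begin{theorem}\label{wrapthm}
Let $M$ be a compact symmetric space or, more generally, a closed locally symmetric space of non-negative sectional curvature. Then for every $\lambda>0$, $\Theta_\lambda$ extends to a continuous PD kernel on $M$.
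\end{theorem}
\begin{proof}
The universal cover $\widetilde M$ is a product of a Euclidean space and of simply connected irreducible compact symmetric spaces. The wrapped kernel of a product is the product of the wrapped kernels, and on the Euclidean factor it is the usual Gaussian kernel. The wrapped kernel of $M$ is the sum of that of $\widetilde M$ over the deck group. This group has polynomial growth, so it is amenable and the sum converges locally uniformly. By Proposition~\ref{period}, we may assume that $M=U/K$ is simply connected and irreducible, with $U$ compact and simply connected.

Let $o$ be the base point, $\fa\subset T_oM$ the tangent space of a maximal flat torus, $\Gamma=\{H\in\fa:\exp_oH=o\}$, and $W$ the Weyl group. Let $\Sigma\subset\fa$ be the set of doubled restricted roots, with multiplicities $m_\beta$, and let $\Omega$ be the weight lattice of $\Sigma$. For dominant $\mu,\nu\in\Omega$ we write $\nu\leq\mu$ if $\mu-\nu$ is a non-negative real combination of positive roots, and we put $\orb_\nu(H):=\sum_{\xi\in W\nu}e^{i\langle\xi,H\rangle}$. We use the following standard facts \cite[Chapter VII]{helgason1}, \cite[Chapters II and V]{helgason2}.
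\begin{enumerate}[(i)]
\item $U$ moves any pair of points to $(o,\exp_oH)$, with $H\in\fa$ unique up to $W\ltimes\Gamma$. So a continuous $W\ltimes\Gamma$-invariant function $f$ on $\fa$ defines a continuous invariant function on $M\times M$. We call $f$ PD if the latter is a PD kernel.
\item $\Omega=\{\mu:\langle\mu,\Gamma\rangle\subset2\pi\Z\}$.
\item Each dominant $\mu\in\Omega$ has a spherical function $\varphi_\mu=\sum_{\nu\leq\mu}c_{\mu\nu}\orb_\nu$. Here $c_{\mu\mu}>0$, and only $\nu\in\mu+\Z\Sigma$ occur. A finite combination of the $\varphi_\mu$ is PD if and only if its coefficients are non-negative. In particular $\orb_\mu$ is PD when $\mu$ is minuscule.
\item If $\Delta$ is the Euclidean Laplacian of $\fa$, the radial part of the Laplacian of $M$ is
$$D=\Delta+\frac12\sum_{\beta>0}m_\beta\cot\frac{\langle\beta,H\rangle}2\,\partial_\beta.$$
We have $D\varphi_\mu=-\kappa_\mu\varphi_\mu$ with $\kappa_\mu=|\mu|^2+\frac12\sum_{\beta>0}m_\beta\langle\mu,\beta\rangle$, so $\kappa_\nu<\kappa_\mu$ for $\nu<\mu$.
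\end{enumerate}
If $y=\exp_oH$ is not conjugate to $o$, the normal space of the orbit $Ky$ at $y$ is tangent to the torus $\exp_o\fa$. Geodesics from $o$ are orthogonal to the $K$-orbits, so all those that reach $y$ lie in this torus. Hence
\begin{equation}\label{lattice}
\Theta_\lambda(o,\exp_oH)=\sum_{\ell\in\Gamma}e^{-\lambda|H+\ell|^2},
\end{equation}
which provides the continuous extension. By Poisson summation, (\ref{lattice}) is a positive multiple of
$$\vartheta_t(H):=\sum_{\mu\in\Omega}e^{-t|\mu|^2}e^{i\langle\mu,H\rangle},\qquad t=\frac1{4\lambda}.$$
We must show that $\vartheta_t$ is PD for all $t>0$. Rescaling the metric only changes $t$, so we are free to normalise $\Sigma$. Our source of PD functions is the following lemma.

\begin{lemma}\label{triangular}
Let $f$ be a combination of the $\orb_\nu$ with $\nu\leq\mu$, in which $\orb_\mu$ has a positive coefficient. Suppose that for some $\kappa\in\R$, $Df+\kappa f$ is PD and is a combination of the $\orb_\nu$ with $\nu<\mu$. Then $f$ is PD.
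\end{lemma}
\begin{prooflem}
Write $f=\sum_{\nu\leq\mu}b_\nu\varphi_\nu$, with $b_\mu>0$. Then $Df+\kappa f=\sum(\kappa-\kappa_\nu)b_\nu\varphi_\nu$. So $\kappa=\kappa_\mu$, and $b_\nu\geq0$ for $\nu<\mu$ by (iii) and (iv).
\end{prooflem}

By the classification \cite[Chapter X]{helgason1}, one of the four cases below applies. Put $\tau=e^{-t}$, and let $E_k$ denote the $k$-th elementary symmetric polynomial. The first two cases use Jacobi's triple product
\begin{equation}\label{jacobi}
\sum_{j\in\Z}\tau^{j^2}z^j=\prod_{l\geq1}(1-\tau^{2l})(1+\tau^{2l-1}z)(1+\tau^{2l-1}z^{-1}).
\end{equation}

\medskip\noindent\emph{Case 1: $\Sigma$ has type $A_r$.}
Here $\fa=\{H\in\R^{r+1}:\sum H_j=0\}$, and $\Omega$ is the orthogonal projection of $\Z^{r+1}$ to $\fa$. The functions $E_k(e^{iH_1},\dots,e^{iH_{r+1}})$ are equal to $1$ or to minuscule orbit sums, so they and their conjugates are PD. Multiply together the identities (\ref{jacobi}) for $z=\zeta e^{iH_j}$, $1\leq j\leq r+1$. On the right, the coefficient of each $\zeta^s$ is a convergent series in these PD functions with non-negative coefficients, so it is PD. On the left, this coefficient is
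$$\tau^{s^2/(r+1)}\sum_{\mu\in\Omega_s}\tau^{|\mu|^2}e^{i\langle\mu,H\rangle},$$
where $\Omega_s$ is the projection of the set of integer vectors with coordinate sum $s$. Since $\Omega_0,\dots,\Omega_r$ partition $\Omega$, the function $\vartheta_t$ is PD.

\medskip\noindent\emph{Case 2: $\Sigma$ has type $B_r$, $C_r$ or $BC_r$.}
The roots are among $\pm e_i$, $\pm2e_i$ and $\pm e_i\pm e_j$, with respective multiplicities $m_1,m_2,m_3\geq0$. In the variables $u_i=\cos^2(H_i/2)$,
\begin{align*}
D={}&\sum_i\Big(u_i(1-u_i)\partial_i^2+\big((1+m_2)(\tfrac12-u_i)-\tfrac12m_1u_i\big)\partial_i\Big)\\
&+m_3\sum_{i<j}\frac{u_i(1-u_i)\partial_i-u_j(1-u_j)\partial_j}{u_i-u_j}.
\end{align*}
Write $E_k(u)=Q_0+(u_i+u_j)Q_1+u_iu_jQ_2$, with $Q_0,Q_1,Q_2$ independent of $u_i$ and $u_j$. The $(i,j)$ term of the last sum maps this to $(1-u_i-u_j)Q_1-u_iu_jQ_2$. Summing, we find for some $\kappa$ that
$$DE_k(u)+\kappa E_k(u)=\frac{r-k+1}2\big(1+m_2+m_3(r-k)\big)E_{k-1}(u).$$
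The highest term of $E_k(u)$ is $4^{-k}\orb_{e_1+\dots+e_k}$. By Lemma~\ref{triangular} and induction, all the $E_k(u)$ are PD. Therefore $\prod_i(a+bu_i)$ is PD whenever $a,b\geq0$. Now (\ref{jacobi}) gives
\begin{align*}
\sum_{j\in\Z}\tau^{j^2}e^{ijh}&=\prod_{l\geq1}(1-\tau^{2l})\Big((1-\tau^{2l-1})^2+4\tau^{2l-1}\cos^2\frac h2\Big),\\
\sum_{j\in\Z+1/2}\tau^{j^2}e^{ijh}&=2\tau^{1/4}\cos\frac h2\,\prod_{l\geq1}(1-\tau^{2l})\Big((1-\tau^{2l})^2+4\tau^{2l}\cos^2\frac h2\Big).
\end{align*}
The product of the first line over $h=H_1,\dots,H_r$ is thus PD. In types $C_r$ and $BC_r$ we have $\Omega=\Z^r$, and this product is $\vartheta_t$. In type $B_r$ we have $\Omega=\Z^r\cup(\Z+\frac12)^r$, so we must add the product of the second line. It is PD too, because $\prod_i2\cos(H_i/2)$ is then a minuscule orbit sum.

\medskip\noindent\emph{Case 3: $M$ is a Lie group, or $M$ has the same rank as $U$.}
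This covers all spaces of types $D_r$ ($r\geq4$), $E_6$, $E_7$, $E_8$ and $G_2$. The Weyl characters $\chi_\mu$ of the root system $\Sigma$ are PD. If $M$ is a group, they are its irreducible characters. Otherwise $\chi_\mu(H)=\chi(\exp2H)$ for an irreducible character $\chi$ of $U$. The corresponding kernel is the pullback of $\chi(g^{-1}g')$ under the Cartan map $gK\mapsto g\sigma(g)^{-1}$, where $\sigma$ is the involution of $U$.

Let $\varrho=\frac12\sum_{\beta>0}\beta$. Multiplying $\vartheta_t$ by the Weyl denominator and using the character and denominator formulas, we get $\vartheta_t=\sum_\mu b_\mu\chi_\mu$ with
$$b_\mu=\sum_{w\in W}\det(w)\,e^{-t|\mu+\varrho-w\varrho|^2}=e^{-t|\mu+\varrho|^2-t|\varrho|^2}\prod_{\beta>0}2\sinh\big(t\langle\mu+\varrho,\beta\rangle\big)>0.$$
The series converges uniformly, so $\vartheta_t$ is PD.

\medskip\noindent\emph{Case 4: $\Sigma$ has type $F_4$, the long roots have multiplicity $1$, and the short roots have multiplicity $m\in\{2,4,8\}$.}
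We use the fact that $\vartheta_t$ is the heat kernel of the flat torus $\fa/\Gamma$, and construct a cone of PD functions that is preserved by $e^{t\Delta}$.

The long roots are $\pm e_i\pm e_j\in\R^4$. The short roots fall into three sets of eight: the $\pm e_i$, and the $\frac12(\pm1,\pm1,\pm1,\pm1)$ with an even or an odd number of minus signs. Let $x_1,x_2,x_3$ be the sums of $e^{i\langle\beta,H\rangle}$ over these three sets, and let $a:=8+\orb_{e_1+e_2}$. The group $W$ fixes $a$ and induces all permutations of the $x_i$. With $c_i=2\cos H_i$ we have
$$x_1=E_1(c),\quad a=E_2(c)+8,\quad x_2+x_3=\prod_i2\cos\frac{H_i}2,\quad x_2-x_3=\prod_i2\sin\frac{H_i}2,$$
so that $x_2x_3=4E_1(c)+E_3(c)$ and $x_2^2+x_3^2=16+4E_2(c)+E_4(c)$. Write $[f,g]:=\langle\nabla f,\nabla g\rangle$. Differentiating and using the symmetry, we get for $\{i,j,k\}=\{1,2,3\}$
\begin{equation}\label{base}
\begin{gathered}
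{}[x_i,x_i]=2a-x_i^2,\quad[x_i,x_j]=4x_k-\tfrac12x_ix_j,\quad[x_i,a]=3x_jx_k+(8-a)x_i,\\
[a,a]=4(x_1^2+x_2^2+x_3^2)+2x_1x_2x_3+8a-2a^2.
\end{gathered}
\end{equation}
The products of $\sin(\langle\beta,H\rangle/2)$ over the long and over the short positive roots are proportional to $\prod_{i<j}(c_i-c_j)$ and $\prod_{i<j}(x_i-x_j)$ respectively. So $D=\Delta+Y+mZ$, where
$$Yf=\sum_{i<j}\frac{[c_i-c_j,f]}{c_i-c_j},\qquad Zf=\sum_{i<j}\frac{[x_i-x_j,f]}{x_i-x_j}.$$
With $s_k:=E_k(x_1,x_2,x_3)$, this gives
\begin{equation}\label{base2}
\begin{gathered}
\Delta x_i=-x_i,\quad\Delta a=16-2a,\quad Yx_i=-3x_i,\quad Ya=16-5a,\\
Zs_1=-12-\tfrac52s_1,\quad Za=24-3s_1-3a,\\
Zs_2=-6a-4s_1-\tfrac92s_2,\quad Zs_3=4s_1^2-2as_1-12s_2-6s_3.
\end{gathered}
\end{equation}
It is known that $D$ has polynomial coefficients in suitable invariants \cite{turbiner}. We need invariants for which these coefficients have the right signs, and we take
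\begin{align*}
p&:=s_1+8,&v&:=s_2+4a+8s_1,\\
q&:=a+6s_1+16,&w&:=s_3+s_1(4a+8s_1)+8v.
\end{align*}
The chain rule turns (\ref{base}) into
\begin{equation}\label{brackets}
\begin{aligned}
{}[p,p]&=v+2q+4p-p^2,&[q,q]&=2w+48v+4pq-2q^2,\\
[p,q]&=9v+8q-pq,&[q,v]&=8w+6pv-2qv,\\
[p,v]&=12v+\tfrac32w-\tfrac32pv,&[q,w]&=3v^2+32qv+8pw-3qw,\\
[p,w]&=6qv+16w-2pw,\quad&[v,v]&=pw+4qv-3v^2,
\end{aligned}
\end{equation}
\begin{equation}\label{brackets2}
\begin{aligned}
{}[v,w]&=4pqv+4qw+12v^2-4vw,\\
[w,w]&=2qv^2+16q^2v+12pv^2+4pqw+16vw-6w^2.
\end{aligned}
\end{equation}
From (\ref{base}) and (\ref{base2}) we also obtain
\begin{equation}\label{table}
\begin{array}{c|c|c|c}
\ f\ &\Delta f&Yf&Zf\\\hline
p&8-p&24-3p&\ 8-5p/2\ \\
q&6p-2q&12p-5q&-3q\\
v&4q-3v&4q-6v&-9v/2\\
w&\ 48v+4pq-6w\ &\ 24v+4pq-9w\ &-6w
\end{array}
\end{equation}
The highest weights of $p,q,v,pq,w$ are
$$(1,0,0,0)<(1,1,0,0)<\tfrac12(3,1,1,1)<(2,1,0,0)<(2,1,1,0),$$
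and they occur with positive coefficients. So (\ref{table}) and Lemma~\ref{triangular} show in turn that $p$, $q$, $v$ and $w$ are PD. Hence so is every member of the cone $\mathcal C$ of polynomials in $p,q,v,w$ with non-negative coefficients.

Give $p,q,v,w$ the degrees $2,2,3,4$. By (\ref{brackets})--(\ref{table}), $\Delta$ preserves the finite-dimensional space of polynomials of degree at most $N$, for each $N$. For generators $f$ and $g$, the only negative term of $[f,g]$ is a multiple of $fg$, and the only negative term of $\Delta f$ is a multiple of $f$. So the matrix of $\Delta$ on monomials has non-negative off-diagonal entries. Its exponential then has non-negative entries, which means that $e^{t\Delta}\mathcal C\subset\mathcal C$.

Finally, $p+16=24+x_1+x_2+x_3$ is non-negative. It attains its maximum only on $\Gamma$, since the short roots generate $\Omega$. So its powers, normalised to have mean $1$ on $\fa/\Gamma$, form an approximate identity $(g_N)$ contained in $\mathcal C$. Therefore $\vartheta_t=\lim_N\vartheta_t*g_N=\lim_Ne^{t\Delta}g_N$ is PD.\qed
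\end{proof}

Together with Proposition~\ref{lower}, the theorem gives the exact exponent.
\begin{corollary}\label{exact}
For $M$ as in Theorem~\ref{wrapthm} there is $C_M$ such that
$$0\leq\Theta_\lambda-k_\lambda\leq C_Me^{-\lambda\inj(M)^2}\quad\text{for all }\lambda\geq1.$$
Moreover $\delta(\lambda)=e^{-\lambda\inj(M)^2+o(\lambda)}$, so $\rho(M)=\inj(M)$.
\end{corollary}
\begin{proof}
Once a minimising geodesic from $x$ to $y$ is removed, all the remaining ones have length at least $\inj(M)$. So $0\leq\Theta_\lambda-k_\lambda\leq e^{-(\lambda-1)\inj(M)^2}\max\Theta_1$ on non-conjugate pairs, and by continuity everywhere. Now apply Theorem~\ref{wrapthm} and Proposition~\ref{lower}.\qed
\end{proof}

\begin{corollary}\label{examples}
The following kernels are PD for every $\lambda>0$:
\begin{enumerate}
\item $\sum_{j\in\Z}e^{-\lambda(d(x,y)+2\pi j)^2}$ on the unit sphere $S^n$.
\item $\prod_{i=1}^k\sum_{j\in\Z}e^{-\lambda(\theta_i+\pi j)^2}$ on the real, complex or quaternionic Grassmannian of $k$-planes in $N$-space, $k\leq N/2$, where the $\theta_i$ are the principal angles.
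\item $\prod_{l=1}^N\sum_{j\in\Z}e^{-\lambda(\theta_l+\pi j)^2}$ on the Lagrangian Grassmannian $U(N)/O(N)$, where for the classes of $A$ and $B$ the $e^{2i\theta_l}$ are the eigenvalues of $(A^{-1}B)(A^{-1}B)^T$.
\end{enumerate}
\end{corollary}
\begin{proof}
The derivation of (\ref{lattice}) applies to any compact symmetric space. In these examples $\Gamma$ is $2\pi\Z$, $\pi\Z^k$ and $\pi\Z^N$ respectively.\qed
\end{proof}

\section{The Gaussian kernel on complete Riemannian manifolds}
In general a second length enters. Along a unit speed geodesic $\gamma$, write the Jacobi equation in a parallel orthonormal frame. Let $\sC$ and $\sS$ be its $n\times n$ matrix solutions with $\sC(0)=\sS'(0)=I$ and $\sC'(0)=\sS(0)=0$. Since Wronskians are constant, the matrices $F:=\sC^{-1}\sS$ and $G:=-\sS^{-1}\sC$ are symmetric where they are defined, and
\begin{equation}\label{wronski}
F'=(\sC^T\sC)^{-1},\qquad G'=(\sS^T\sS)^{-1}.
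\end{equation}
\begin{definition}
The Grauert radius $R(M)\in[0,\infty]$ is the supremum of the $r\geq0$ with the following property. For every $\gamma$, $G$ extends from $(-r,r)$ to a meromorphic function on the disc $|z|<r$, and away from the poles $\im G(z)$ is strictly positive definite for $\im z>0$.
\end{definition}
This is the Jacobi field description of the radius of the largest tube in $TM$ that carries the adapted complex structure of \cite{lempert} and \cite{guillemin}; see also \cite{hall}. We only use the definition.

\begin{theorem}\label{genthm}
There is an absolute constant $c>0$ such that every complete Riemannian manifold satisfies
$$c\,\min\{\inj(M),R(M)\}\leq\rho(M)\leq\min\{\inj(M),R(M)/c\}.$$
\end{theorem}
\begin{proof}
The upper bound follows by scaling from Proposition~\ref{lower} and the next lemma.
\begin{lemma}\label{necessary}
If $\rho(M)>1$, then $R(M)\geq c$ for an absolute constant $c>0$.
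\end{lemma}
\begin{prooflem}
We have $\inj(M)>1$, and $\delta(\lambda)\leq e^{-\lambda}$ for large $\lambda$. We take $\lambda$ to be an integer. Let $\mathcal L$ denote Lagrange interpolation of degree $\lambda$ at the Chebyshev nodes of $J=[-\frac16,\frac16]$. For $s\in J$, the error $f(s)-\mathcal Lf(s)$ is the integral of $f$ against a signed measure on $J$. This measure has total variation $O(\lambda)$ and annihilates the polynomials of degree at most $\lambda$. On $J^2$,
$$\Big|e^{-\lambda(s-t)^2}-\sum_{j\leq\lambda}\frac{(-\lambda)^j(s-t)^{2j}}{j!}\Big|\leq\frac{(\lambda/9)^{\lambda+1}}{(\lambda+1)!}\leq e^{-\lambda}.$$
Expanding the squared norm, we deduce that for every unit speed geodesic $\sigma$,
\begin{equation}\label{interp}
\sup_J\|\Phi_\lambda\circ\sigma-\mathcal L(\Phi_\lambda\circ\sigma)\|=O(\lambda e^{-\lambda/2}).
\end{equation}

Fix $\gamma$. Implied constants may now depend on $\gamma$. In the direction $\gamma'$ we have $G(z)=-1/z$, so we restrict all matrices to the normal directions. Let $\gamma^j_\theta$, $1\leq j<n$, be variations of $\gamma$ through unit speed geodesics whose variation fields are the columns of $\sC$. These fields are normal, so the first derivatives of $d^2(\gamma^i_\theta(s),\gamma^j_{\theta'}(t))$ in $\theta$ and $\theta'$ vanish at $0$. Let $\sS_s$ be the Jacobi matrix with $\sS_s(s)=0$ and $\sS_s'(s)=I$. The differential of $\exp_{\gamma(s)}^{-1}$ at $\gamma(t)$ is $(t-s)\sS_s(t)^{-1}$, so on $J^2$
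\begin{gather*}
\partial_\theta\partial_{\theta'}\big|_0\,k_\lambda\big(\gamma^i_\theta(s),\gamma^j_{\theta'}(t)\big)=2\lambda e^{-\lambda(s-t)^2}B_{ij}(s,t),\\
B(s,t):=(t-s)\,\sC(s)^T\sS_s(t)^{-1}\sC(t).
\end{gather*}
In particular $B(0,t)=-tG(t)$. Near $(0,0)$, (\ref{wronski}) gives $\sS_s(t)=\sC(t)(F(t)-F(s))\sC(s)^T$, and so
\begin{equation}\label{loewner}
\big(F(t)-F(s)\big)B(s,t)=(t-s)I.
\end{equation}

Put $h=e^{-\lambda/6}$ and $f_j:=h^{-1}\mathcal L(\Phi_\lambda\circ\gamma^j_h-\Phi_\lambda\circ\gamma)$. This is a vector-valued polynomial of degree at most $\lambda$. Extending the inner product complex bilinearly, define the entire matrix function
$$B_\lambda(z,w):=\frac1{2\lambda}e^{\lambda(z-w)^2}\big(\langle f_i(z),f_j(w)\rangle\big)_{i,j}.$$
Then $B_\lambda(\bar z,z)$ is positive semi-definite. By (\ref{interp}) and Taylor's formula, $\langle f_i(s),f_j(t)\rangle$ differs from the mixed derivative above by $O(\lambda e^{-\lambda/2}h^{-2}+\lambda^3h)$. As $(s-t)^2\leq1/9$, this gives $B_\lambda-B=O(e^{-\lambda/20})$ on $J^2$. Bernstein's bound on the growth of polynomials then gives $B_\lambda=O(e^{C_0\lambda})$ on the unit bidisc, with $C_0$ absolute.

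Apply the two-constants theorem to $B_{\lambda+1}-B_\lambda$ in each variable, on the unit disc slit along $J$. The harmonic measure of $J$ tends to $1$ at the origin. So there is an absolute $c\in(0,\frac16)$ such that $B_{\lambda+1}-B_\lambda=O(e^{-\lambda/40})$ for $|z|,|w|<c$. Therefore $B$ extends holomorphically to this bidisc, and $B(\bar z,z)$ is positive semi-definite.

Now $G(z)=-B(0,z)/z$ and $F=-G^{-1}$ are meromorphic for $|z|<c$. By (\ref{loewner}),
$$\im F(z)\,B(\bar z,z)=(\im z)I.$$
Thus $\im F(z)$ is strictly positive definite for $\im z>0$, which also excludes poles there. The same follows for $\im G(z)$.
\end{prooflem}

For the lower bound, by scaling it suffices to assume $\inj(M),R(M)>1$ and to bound $\rho(M)$ below by an absolute constant. On $\C^n$ we write $|z|$ for the Hermitian norm, $z\cdot w$ for the bilinear product, and $z^2$ for $z\cdot z$. Multilinear maps carry their operator norms, so Cauchy estimates do not involve $n$.

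\begin{lemma}\label{metric}
In normal coordinates at any point, the inverse metric $g^{-1}$ extends holomorphically to $|z|<1/8$, and $\|g^{-1}(z)-I\|\leq C_1|z|^2$ there with $C_1$ absolute.
\end{lemma}
\begin{prooflem}
Consider the geodesic $t\mapsto tu$, with $|u|=1$. A function with positive imaginary part has no poles, and $\sS(t)$ is invertible for $0<|t|\leq1$. Hence
$$G(z)=-\frac Iz+\sum_{j\geq1}G_jz^j$$
on the punctured closed unit disc, with real symmetric $G_j$. For a real unit vector $\xi$ put $f(z):=\xi^TG(z)\xi+z^{-1}+z=\sum_{j\geq1}a_jz^j$. Then $\im f\geq0$ on the upper unit semicircle. Since
$$a_j=\frac2\pi\int_0^\pi\im f(e^{i\phi})\sin j\phi\,d\phi$$
and $|\sin j\phi|\leq j\sin\phi$, we have Rogosinski's inequality $|a_j|\leq ja_1$.

For $0<t\leq1/4$ the matrix $G(t)-G(-t)$ is invertible. Indeed, for $\zeta$ in its kernel, the Jacobi field $\sC\zeta+\sS G(t)\zeta$ vanishes at $\pm t$, which forces $\zeta=0$. This matrix is negative definite for small $t$, so it remains so. Taking $t=1/4$,
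$$\frac{a_1}3\leq2a_1\Big(\frac14-\sum_{j=3,5,\dots}\frac j{4^j}\Big)\leq f(\tfrac14)-f(-\tfrac14)\leq\frac{17}2.$$
It follows that $\|G_j\|\leq27j$.

By (\ref{wronski}), $g^{-1}(tu)=t^2G'(t)=I+\sum_jjG_jt^{j+1}$. So the Taylor series of the smooth function $g^{-1}$ converges to it along each ray, and its homogeneous part of degree $j+1$ is bounded by $27j^2$ on the real unit sphere. By polarisation this part is bounded by $27j^2(e\sqrt2)^{j+1}$ on the complex unit sphere. Since $e\sqrt2<4$, the lemma follows.
\end{prooflem}

The next lemma adapts Quillen's Fock space argument \cite{quillen} (see also \cite{catlin}) to amplitudes that are not homogeneous.
\begin{lemma}\label{fock}
Let $a(z,w)$ be holomorphic for $|z|,|w|<3$, symmetric, and real on real points. Suppose $|a|\leq A$ and $a(\bar z,z)\geq1/A$. Let $T$ be the part of the Taylor series of $e^{2\lambda z\cdot w}a(z,w)$ of degree at most $\lambda$ in each of $z$ and $w$. If $\lambda\geq\lambda_0(n,A)$, then $T$ is a PD kernel on $\R^n$.
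\end{lemma}
\begin{prooflem}
Equip polynomials with the inner product of $L^2(\C^n,\omega)$, where $d\omega=(2\lambda/\pi)^ne^{-2\lambda|z|^2}dz$. The adjoint of multiplication by $z_j$ is $\mathcal D_j:=\partial_j/(2\lambda)$. Write $a=\sum a_{\alpha\beta}z^\alpha w^\beta$. The coefficient matrix of $T$ is positive semi-definite if, for all real polynomials $f$ of degree at most $\lambda$ with $\|f\|=1$, the number
$$f(\mathcal D_z)f(\mathcal D_w)\big[e^{2\lambda z\cdot w}a(z,w)\big]_{z=w=0}=\sum_{\alpha,\beta}a_{\alpha\beta}\langle\mathcal D^\alpha f,\mathcal D^\beta f\rangle=:Q_a(f)$$
is non-negative. Put $N_\alpha:=\sup_{|z|\leq1}|z^\alpha|\leq1$. Monomials are orthogonal, and for $|\nu|\leq\lambda$
$$\frac{\|\mathcal D^\alpha z^\nu\|^2}{\|z^\nu\|^2}\leq\prod_j\Big(\frac{\nu_j}{2\lambda}\Big)^{\alpha_j}\leq N_\alpha^2.$$
So $\|\mathcal D^\alpha f\|\leq N_\alpha$. Cauchy's estimates give $|a_{\alpha\beta}|N_\alpha N_\beta\leq A\,3^{-|\alpha|-|\beta|}$. We can therefore choose $m=m(n,A)$ such that the Taylor polynomial $\tilde a$ of $a$ of degree $m$ satisfies $|Q_a(f)-Q_{\tilde a}(f)|\leq1/(4A)$, and $\tilde a(\bar z,z)\geq3/(4A)$ for $|z|\leq1$.

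Since $\mathcal D_jz_j-z_j\mathcal D_j=1/(2\lambda)$, we have $\langle\mathcal D^\alpha f,\mathcal D^\beta f\rangle=\langle z^\beta f,z^\alpha f\rangle+O(1/\lambda)$ for fixed $\alpha,\beta$. Hence
$$Q_{\tilde a}(f)=\int\tilde a(\bar z,z)|f|^2d\omega+O(1/\lambda).$$
Moreover $\int_{|z|>1}|z|^m|f|^2d\omega\to0$ uniformly in $f$. Indeed, the homogeneous parts of $f$ are orthogonal on every sphere. If $f$ is homogeneous of degree $j\leq\lambda$, then under $|f|^2d\omega$ the variable $2\lambda|z|^2$ has the gamma distribution of shape $j+n$, whose tail beyond $2\lambda$ is exponentially small. So $Q_a(f)\geq1/(2A)-o(1)$, uniformly in $a$ and $f$.
\end{prooflem}

We now build a PD kernel close to $k_{2\lambda}$. Let $\epsilon$ be a small absolute constant. By Lemma~\ref{metric}, after enlarging $M$ by an absolute factor we may assume that $\inj(M)>100$, and that in normal coordinates at any $p\in M$ the metric $g$ is holomorphic on $|z|<100$ with $\|g-I\|\leq\epsilon$. For nearby $x,y,q\in M$ put
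$$\Psi(x,y,q):=3|X|^2+3|Y|^2-2\langle X,Y\rangle,\qquad X=\exp_q^{-1}x,\quad Y=\exp_q^{-1}y.$$
Then $\Psi\geq2|X|^2+2|Y|^2\geq d(x,y)^2$. Also $\Psi=4|X|^2+4|Y|^2-|X+Y|^2$, so the midpoint of $x$ and $y$ is a critical point of $\Psi(x,y,\cdot)$, with value $2d(x,y)^2$.

Work in normal coordinates at $p$. The Christoffel symbols are $O(\epsilon)$ on $|z|<99$. For complex $q,z$ of norm less than $20$, the contraction principle solves the geodesic equation on $[0,1]$ with endpoints $q$ and $z$. The solution is holomorphic in the endpoints, and its $C^1$ distance from the straight segment is $O(\epsilon)$. So $\Psi$ extends holomorphically to $|z|,|w|,|q|<20$, with
$$\Psi(z,w,q)=2(z-w)^2+4\Big(q-\frac{z+w}2\Big)^2+O(\epsilon).$$
All these implied constants are absolute. By Cauchy's estimates and the contraction principle, for $|z|,|w|<3$ the function $\Psi(z,w,\cdot)$ has a unique critical point $q_*$ within distance $1$ of $(z+w)/2$. It is holomorphic in $(z,w)$, and it is the geodesic midpoint when $z,w$ are real. For $|u|<1$,
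\begin{equation}\label{phase}
\phi(z,w,u):=\Psi(z,w,q_*+u)-\Psi(z,w,q_*)=4u^2+O(\epsilon|u|^2).
\end{equation}
We take $\epsilon$ so small that $\operatorname{Re}\phi\geq3|u|^2$ for real $u$. From now on implied constants may depend on $n$, but on nothing else. Define
$$b_p(z,w):=\lambda^{n/2}\int_{u\in\R^n,\ |u|<1}e^{-\lambda\phi(z,w,u)}\sqrt{\det g(q_*+u)}\,du.$$
This function is holomorphic, symmetric, and positive on real points. After substituting $u/\sqrt\lambda$ for $u$, we see that as $\lambda\to\infty$, uniformly in $p,z,w$,
$$|b_p(z,w)|\to(2\pi)^{n/2}\,|\det g(q_*)|^{1/2}\,|\det\partial_u^2\phi(z,w,0)|^{-1/2}.$$
So $1/A\leq|b_p|\leq A$ for large $\lambda$, with $A=A(n)$. The function $b_p(\bar z,z)$ is real, never zero, and positive at $z=0$, so it is positive. Thus Lemma~\ref{fock} applies to $a=1/b_p$ and yields a PD kernel $T_p$ on the tangent space at $p$. This kernel does not depend on the choice of orthonormal frame, and it depends continuously on $p$.

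Let $\eta:=e^{-3}$. For $|X|,|Y|\leq\eta$, the term of bidegree $(i,j)$ in the Taylor series of $e^{2\lambda X\cdot Y}/b_p(X,Y)$ is at most $Ae^{2\lambda}\eta^{i+j}$ in absolute value, by Cauchy's estimates. So this function differs from $T_p(X,Y)$ by $O(e^{-\lambda})$. Let $V_{xy}$ be the set of points at distance less than $\eta$ from both $x$ and $y$. With $X=\exp_p^{-1}x$ and $Y=\exp_p^{-1}y$, define
$$P(x,y):=\lambda^{n/2}\int_{V_{xy}}e^{-3\lambda|X|^2}\,T_p(X,Y)\,e^{-3\lambda|Y|^2}\,dp.$$
The indicator of $V_{xy}$ is $1_{d(p,x)<\eta}1_{d(p,y)<\eta}$, so $P$ is an integral of PD kernels and is PD. Furthermore
\begin{equation}\label{P}
P(x,y)=\lambda^{n/2}\int_{V_{xy}}\frac{e^{-\lambda\Psi(x,y,p)}}{b_p(X,Y)}\,dp+O(\lambda^{n/2}e^{-\lambda}).
\end{equation}
If $d(x,y)\geq\eta$, then $P(x,y)$ and $k_{2\lambda}(x,y)$ are both $O(\lambda^{n/2}e^{-\lambda\eta^2})$. If $d(x,y)<\eta$, put
$$b:=\lambda^{n/2}e^{2\lambda d(x,y)^2}\int_{V_{xy}}e^{-\lambda\Psi(x,y,q)}\,dq.$$
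In normal coordinates at any $p\in V_{xy}$, the set $V_{xy}$ lies between the balls of radii $\eta/3$ and $1$ about the midpoint. By (\ref{phase}),
$$b_p(X,Y)=b+O(\lambda^{n/2}e^{-\lambda\eta^2/3}).$$
Since $b_p(X,Y)\geq1/A$, we can replace it by $b$ in (\ref{P}) at the cost of an error of this size, and the main term becomes $k_{2\lambda}(x,y)$. In both cases $P-k_{2\lambda}=O(\lambda^{n/2}e^{-\lambda\eta^2/3})$. So the enlarged manifold has $\rho^2\geq\eta^2/6$, which completes the proof.\qed
\end{proof}

\begin{corollary}\label{analytic}
\begin{enumerate}
\item A closed Riemannian manifold has $\rho(M)>0$ if and only if its metric is real analytic.
\item Let $M$ be a simply connected symmetric space of non-positive curvature whose least sectional curvature is $-\kappa<0$. Then $\rho(M)\sqrt\kappa$ lies between two absolute positive constants. This includes hyperbolic spaces, and positive definite matrices of any size at least $2$ with the affine-invariant metric.
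\end{enumerate}
\end{corollary}
\begin{proof}
For 1, we have $\inj(M)>0$. If $\rho(M)>0$ then $R(M)>0$, and by Lemma~\ref{metric} the metric is analytic in small normal charts. The transition maps are isometries between analytic metrics, so they are analytic. Conversely, suppose the metric is analytic. By compactness all the functions $F$ extend holomorphically to a common disc on which $\|F'-I\|\leq1/2$. Then $\im F$, and hence $\im G$, is strictly positive definite on the upper half of this disc, so $R(M)>0$.

For 2, we have $\inj(M)=\infty$. In a suitable frame $G$ is diagonal, with entries $-1/z$ or $-b\coth(bz)$, where the numbers $-b^2$ are the non-zero eigenvalues of the Jacobi operator. So $R(M)=\pi/(2\sqrt\kappa)$.\qed
\end{proof}

\section{Discussion}
On the compact spaces where \cite{circle} and \cite{invariant} rule out the Gaussian kernel, Theorem~\ref{wrapthm} supplies a replacement that is valid for all parameters and all data sets, including data that arrive later. Evaluating it requires no spherical functions. On a Grassmannian it only needs the principal angles, which the geodesic distance needs anyway. On the unit sphere of any dimension it differs from $k_\lambda$ by at most $\sum_{j\geq1}e^{-\lambda\pi^2j^2}$, which is below $3\cdot10^{-9}$ already for $\lambda=2$. Convergent mixtures over $\lambda$ remain PD, so Mat\'ern kernels can be wrapped in the same way.

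The eigenvalues of a Gram matrix of $k_\lambda$ on $N$ points are at least $-N\delta(\lambda)$. Theorem~\ref{genthm} thus helps to explain why the failure of positive definiteness is hard to observe for large $\lambda$ on the analytic manifolds used in applications. Its constants concern the exponent only: the prefactor, and the value of $\lambda$ from which the estimate applies, may depend on the dimension.

We leave two questions open. The first is whether $\rho(M)=\min\{\inj(M),2R(M)\}$ in general. Corollary~\ref{exact} proves this for the spaces of Theorem~\ref{wrapthm}, which have $R=\infty$. It is also suggested by three-dimensional hyperbolic space, where $2R=\pi$. There the spherical transform of $k_\lambda$ has the sign of $\sin(t/2\lambda)$ \cite{invariant}, so it first turns negative where its Gaussian factor $e^{-t^2/4\lambda}$ equals $e^{-\pi^2\lambda}$. The second question is whether the spaces of Theorem~\ref{wrapthm} are the only closed manifolds on which $\Theta_\lambda$ is PD for every $\lambda$.

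\begin{thebibliography}{99}
\bibitem{azangulov} Azangulov, I., Smolensky, A., Terenin, A., Borovitskiy, V.: Stationary kernels and Gaussian processes on Lie groups and their homogeneous spaces I: the compact case. J. Mach. Learn. Res. \textbf{25} (2024)
\bibitem{berg} Berg, C., Christensen, J.P.R., Ressel, P.: Harmonic Analysis on Semigroups. Springer (1984)
\bibitem{turbiner} Boreskov, K.G., L\'opez Vieyra, J.C., Turbiner, A.V.: Solvability of the $F_4$ integrable system. Int. J. Mod. Phys. A \textbf{16} (2001)
\bibitem{matern} Borovitskiy, V., Terenin, A., Mostowsky, P., Deisenroth, M.P.: Mat\'ern Gaussian processes on Riemannian manifolds. arXiv:2006.10160 (2020)
\bibitem{catlin} Catlin, D.W., D'Angelo, J.P.: A stabilization theorem for Hermitian forms and applications to holomorphic mappings. Math. Res. Lett. \textbf{3} (1996)
\bibitem{circle} Da Costa, N., Mostajeran, C., Ortega, J.-P.: The Gaussian kernel on the circle and spaces that admit isometric embeddings of the circle. arXiv:2302.10623 (2023)
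\bibitem{invariant} Da Costa, N., Mostajeran, C., Ortega, J.-P., Said, S.: Invariant kernels on Riemannian symmetric spaces: a harmonic-analytic approach. arXiv:2310.19270 (2023)
\bibitem{dooley} Dooley, A.H., Wildberger, N.J.: Harmonic analysis and the global exponential map for compact Lie groups. Funct. Anal. Appl. \textbf{27} (1993)
\bibitem{fh} Feragen, A., Hauberg, S.: Open problem: kernel methods on manifolds and metric spaces. What is the probability of a positive definite geodesic exponential kernel? In: COLT (2016)
\bibitem{flh} Feragen, A., Lauze, F., Hauberg, S.: Geodesic exponential kernels: when curvature and linearity conflict. In: CVPR (2015)
\bibitem{guillemin} Guillemin, V., Stenzel, M.: Grauert tubes and the homogeneous Monge--Amp\`ere equation. J. Differential Geom. \textbf{34} (1991)
\bibitem{hall} Hall, B.C., Kirwin, W.D.: Adapted complex structures and the geodesic flow. arXiv:0811.3083 (2008)
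\bibitem{hardin} Hardin, D., Tenpas, N.: Universally optimal periodic configurations in the plane. arXiv:2307.15822 (2023)
\bibitem{helgason1} Helgason, S.: Differential Geometry, Lie Groups, and Symmetric Spaces. Academic Press (1978)
\bibitem{helgason2} Helgason, S.: Groups and Geometric Analysis. Academic Press (1984)
\bibitem{jayasumana} Jayasumana, S., Hartley, R., Salzmann, M., Li, H., Harandi, M.: Kernel methods on Riemannian manifolds with Gaussian RBF kernels. IEEE Trans. Pattern Anal. Mach. Intell. \textbf{37} (2015)
\bibitem{kostant} Kostant, B.: On Macdonald's $\eta$-function formula, the Laplacian and generalized exponents. Adv. Math. \textbf{20} (1976)
\bibitem{lempert} Lempert, L., Sz\H{o}ke, R.: Global solutions of the homogeneous complex Monge--Amp\`ere equation and complex structures on the tangent bundle of Riemannian manifolds. Math. Ann. \textbf{290} (1991)
\bibitem{li} Li, S.: Gaussian kernels on non-simply-connected closed Riemannian manifolds are never positive definite. arXiv:2303.06558 (2023)
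\bibitem{luma} Lu, T., Ma, C.: Isotropic covariance matrix functions on compact two-point homogeneous spaces. arXiv:1905.07312 (2019)
\bibitem{maher} Maher, D.G.: Wrapping Brownian motion and heat kernels II: symmetric spaces. arXiv:1005.4747 (2010)
\bibitem{quillen} Quillen, D.G.: On the representation of Hermitian forms as sums of squares. Invent. Math. \textbf{5} (1968)
\bibitem{schoenberg} Schoenberg, I.J.: Metric spaces and positive definite functions. Trans. Amer. Math. Soc. \textbf{44} (1938)
\bibitem{wolter} Wolter, F.-E.: Distance function and cut loci on a complete Riemannian manifold. Arch. Math. \textbf{32} (1979)
\end{thebibliography}
\end{document}
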